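# The Price of the Jacobian: Optimal Proximal Posterior Proposals under Nonlinear Operator Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal-IMH corrects draws from an approximate posterior by a proximal step. For nonlinear operators its acceptance ratio contains a Jacobian determinant, which is dropped in practice. We ask whether this determinant is an artifact of the method or a cost that every sampler must pay, and we prove the latter. Suppose the exact operator differs from a linear surrogate by a nonlinear error of relative Lipschitz size $\epsilon$. For underdetermined problems with a Gaussian prior, the optimal number of exact solves per draw is $e^{\Theta(\mathcal N)}$, up to a logarithmic factor, where
$$\mathcal N=\sum_i\frac{\lambda_i}{1+\lambda_i}\min\{\epsilon,\epsilon^2\lambda_i\}+\epsilon^2|\mu|^2 .$$
Here the $\lambda_i$ are squared signal-to-noise ratios and $\mu$ is the approximate posterior mean. The optimum is attained by minimizing the proximal objective over its other argument. With $m$ observations and small noise, this sampler also attains the optimal constants: the exponent is $2\epsilon m$ for prescribed data and $\epsilon^2m/2$ for typical data.

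## 1 Introduction

We study Bayesian inverse problems
$$y=A(x)+e,\qquad x\in\mathbb R^d,\quad y\in\mathbb R^m,\quad e\sim N(0,\sigma^2I),\tag{1}$$
with prior $p(x)$. The operator $A$ is nonlinear and expensive, and a cheap approximation $\widetilde A$ is available. In scattering, for example, $A$ requires a wave solve and $\widetilde A$ may be a Born approximation.

Chen and Biros (2026a) draw $\widetilde x$ from the posterior of $\widetilde A$ and minimize
$$\mathcal C_\beta(x,\widetilde x)=|A(x)-\widetilde A(\widetilde x)|^2+\beta|x-\widetilde x|^2\tag{2}$$
over $x$. The result serves as an independence Metropolis–Hastings (IMH) proposal. Their mixing analysis, like that of Latent-IMH (Chen and Biros, 2026b), covers linear operators, for which the correction has a constant Jacobian. In nonlinear problems they omit the determinant and advise monitoring it. How much does this determinant cost, and could a different sampler avoid the cost?

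Two lines of work are closest. Randomize-then-optimize (RTO; Bardsley et al., 2014) is an optimization-based sampler that keeps its determinant. Bardsley et al. (2020) formulate it on function space and observe numerically that it is robust to small noise, but give no optimality result. Vence-Nogueira (2026) proves that sampling an $L$-Lipschitz tilt of a Gaussian takes $\Theta(Le^{L^2/8})$ value queries. Our posterior is a tilt of the approximate one, but even its local Lipschitz constant can diverge as $\sigma\to0$. Using the operator structure, we obtain an exponent that saturates.

The exponential cost of a *given* proposal is studied by Chatterjee and Diaconis (2018) and Brown (2026). Cottom and Olsson (2026) show that an omitted determinant changes the target of residual-penalty formulations.

Our contributions are the following.

➊ We reverse the proximal correction and prove a mixing bound for nonlinear $A$ that has no explicit dependence on $d$ and saturates at small noise. The posterior need not be log-concave (Sections 3.1 and 3.2).

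➋ We prove a matching lower bound for all adaptive samplers, for every spectrum, noise level and data vector (Section 3.3).

➌ We find the sharp small-noise exponents for prescribed and for typical data. We also show that omitting the determinant can cause total variation error near one while the monitored determinants all agree (Section 3.4).

## 2 Background

Let $p\propto e^{-V}$ and let $q$ be the noise density. The two posteriors are
$$\texttt{Exact: }\ \pi(x\mid y)\propto q(y-A(x))\,p(x),\qquad \texttt{Approx: }\ \pi_a(x\mid y)\propto q(y-\widetilde A(x))\,p(x).$$
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

**Assumption 2.1.** The surrogate $\widetilde A$ is a matrix of rank $m$. The relative error $b(x)=\widetilde A^{+}(A(x)-\widetilde Ax)$ is $C^1$ and satisfies $\|Db\|\le\epsilon$ everywhere.

Thus $A(x)=\widetilde A(x+b(x))$. Put
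$$H=\widetilde A^\top\widetilde A/\sigma^2,\qquad \Sigma=(I+H)^{-1},\qquad W=H\Sigma=I-\Sigma .$$
Let $\lambda_1\ge\dots\ge\lambda_m$ be the nonzero eigenvalues of $H$, and let $\mu$ be the mean of $\pi_a$.

IMH with proposal $g$ and weight $w=\pi/g$ draws $x'\sim g$ and moves from $x$ to $x'$ with probability $\min\{1,w(x')/w(x)\}$. We start it from $g$ and write $\pi^{(n)}$ for its law after $n$ steps. The mixing time $\tau_{mix}(\delta)$ is the least $n$ with $\|\pi^{(n)}-\pi\|_{TV}\le\delta$.

A *sampler* is any randomized adaptive algorithm that knows $p,\widetilde A,\sigma,\epsilon,y$. A *query* at $x$ returns $A(x)$ and $DA(x)$, and all other computation is free. Our lower bounds hold even if a query returns all derivatives.

**Definition 2.2.** Let $p=N(0,I)$. Let $\mathcal B_\epsilon$ be the class of operators that satisfy Assumption 2.1 and $|\mathbb E_pb|\le\epsilon$.

- $Q(y)$ is the least query budget with which some sampler has total variation error at most $1/4$ at the data $y$, for every $A\in\mathcal B_\epsilon$.
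- $\overline Q$ is defined in the same way, except that for each $A$ the error is averaged over $y$ generated by (1).

The condition on $\mathbb E_pb$ fixes the additive constant that a Lipschitz bound leaves free.

## 3 Reverse Proximal Independent Metropolis–Hastings

### 3.1 The Proposal Distribution

The following bound indicates which argument of (2) to minimize over. It allows nonlinear surrogates and multimodal priors.

**Proposition 3.1.** Suppose $p$ has a finite second moment and $\|\nabla^2V\|\le\kappa$. Let $S(x)=x+v(x)$ with $v\in C^1$ and $\|Dv\|\le1/2$. Let $g(\cdot\mid y)$ be the law of $S^{-1}(\widetilde x)$ for $\widetilde x\sim\pi_a(\cdot\mid y)$. Then
$$\mathbb E_y\,\mathrm{KL}(\pi\,\|\,g)\le\frac1{2\sigma^2}\,\mathbb E_p\,\mathcal C_{\kappa\sigma^2}(x,S(x))+\mathbb E_p\|Dv\|_F^2 .$$

The first term is smallest when $S(x)$ minimizes the proximal objective over $\widetilde x$. Under Assumption 2.1, with the choice $\beta=\sigma^2$ of Chen and Biros, that minimizer is $S(x)=x+Wb(x)$. We invert it approximately by defect correction:
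$$x_0=\widetilde x\sim\pi_a,\qquad x_{j+1}=\widetilde x-Wb(x_j),\qquad K(\widetilde x)=x_k,\tag{3}$$
where
$$k=1+\left\lceil\frac{\log\big((1+\lambda_1)(1+m)\big)}{\log(1/\epsilon)}\right\rceil .$$
For $\epsilon<1/2$ the map $K$ is a diffeomorphism. *Reverse Proximal-IMH* uses the proposal $\pi_K=K_\#\pi_a$, whose weight at $K(\widetilde x)$ is
$$w\propto\frac{\pi(K(\widetilde x)\mid y)}{\pi_a(\widetilde x\mid y)}\,\det DK(\widetilde x).\tag{4}$$
By the chain rule, one step uses $k+1$ queries. The chain leaves $\pi$ exactly invariant.

The first iterate in (3) is the Gauss–Newton step of Chen and Biros, with $\widetilde A$ in place of the exact Jacobian. For a Gaussian prior and $k=\infty$, the proposal is RTO with linearization $\widetilde A$. Our contribution lies mainly in the analysis and the matching lower bounds.

### 3.2 Mixing Time

Let $m_*=\#\{i:\lambda_i>1/\epsilon\}$ and $g_y=\widetilde A^\top(y-\widetilde A\mu)/\sigma^2$. For the standard Gaussian prior, $g_y=\mu$. Define
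$$\mathcal R=\epsilon^2\Big(m_*+\sum_{\lambda_i\le1/\epsilon}\frac{\lambda_i^2}{1+\lambda_i}+|g_y|^2\Big)+|\mathbb E_{\pi_a}b|^2 .$$

**Theorem 3.2 (Mixing time).** Suppose Assumption 2.1 holds and $I\preceq\nabla^2V\preceq\kappa I$. There are $c,C>0$, depending only on $\kappa$, such that for every $y$, $\delta\in(0,1)$ and $2\le r\le c\epsilon^{-1/2}$,
$$\tau_{mix}(\delta)\le\left\lceil\Big(\frac6\delta\Big)^{\frac1{r-1}}\log\Big(\frac2\delta\Big)\exp\Big(\frac r{r-1}\cdot\frac{2\epsilon m_*}{1-\epsilon}+Cr\mathcal R\Big)\right\rceil .$$

*Proof sketch.* The proximal step cancels the factor $\sigma^{-2}$ in the gradient of the log-weight, apart from the determinant. The log-determinant has no controlled gradient. We bound it pointwise on the $m_*$ best observed directions. On the others, a change of variables shows that it concentrates. See Appendix A.3. ∎

The first-order term $2\epsilon m_*$ comes entirely from the determinant.

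The theorem extends to some multimodal priors. Suppose $V$ is changed by a function of oscillation $B_0$. Since $K$ does not depend on the prior, $\pi$ changes by a factor of at most $e^{B_0}$ and $w$ by at most $e^{2B_0}$. The bound then grows by a factor of at most $e^{3B_0}$.

### 3.3 Comparison with All Samplers

From now on $p=N(0,I)$, and $c,C$ are absolute constants. Set
$$\mathcal N_0=\sum_{i=1}^m\frac{\lambda_i}{1+\lambda_i}\min\{\epsilon,\epsilon^2\lambda_i\},\qquad \mathcal N=\mathcal N_0+\epsilon^2|\mu|^2 .$$

**Theorem 3.3 (Optimal exponent).** If $\epsilon\le c$ and $d\ge m+\mathcal N$, then
$$c\,e^{c\mathcal N}-1\le Q(y)\le Ck\,e^{C\mathcal N}.$$
Reverse Proximal-IMH attains the upper bound.

*Proof sketch.* Choose one of exponentially many disjoint regions in the unobserved coordinates. Over that region, let the error slightly flatten $A$ near the data. The volume of parameters that fit the data grows exponentially, so the region takes most of the posterior mass. Queries outside it do not reveal where it is. See Appendix A.4. ∎

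### 3.4 Typical Data and Sharp Constants

Most data generated by a given operator can be much easier. Let $\mathcal D=\epsilon^2\operatorname{tr}W$.

**Theorem 3.4 (Typical data).** Let $\epsilon\le c$ and $A\in\mathcal B_\epsilon$. Then Reverse Proximal-IMH satisfies $\mathbb E_y\|\pi^{(n)}-\pi\|_{TV}\le1/4$ whenever
$$\log n\ge\big(\tfrac12+C\sqrt\epsilon\big)\mathcal D+C\sqrt{\mathcal D}+C .$$

At small noise, the leading constants in Theorems 3.2 and 3.4 cannot be improved by any sampler.

**Theorem 3.5 (Sharp exponents).** Consider a sequence of problems with
$$\epsilon\to0,\qquad \epsilon^2m\to\infty,\qquad d\ge2m,\qquad \lambda_m\ge m^8,\qquad \log k=o(\epsilon^2m).$$
Let $y$ be any data with $|\widetilde A^+y|^2=O(m)$. Then:

**(a)** $\log Q(y)=(2+o(1))\,\epsilon m$.

**(b)** $\log\overline Q=(\tfrac12+o(1))\,\epsilon^2m$.

**(c)** For some $A\in\mathcal B_\epsilon$, deleting the determinant from (4) gives a stationary law at total variation distance $1-o(1)$ from $\pi(\cdot\mid y)$. Yet $\det DK$ takes the same value at two independent draws from $\pi_a$ with probability $1-o(1)$.

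Reverse Proximal-IMH attains both (a) and (b).

*Proof sketch.* For (a) and (c), we flatten $A$ over one hidden orthant and steepen it elsewhere. For (b), we add a fine sawtooth whose slopes encode the orthant by a random code. The Jacobian passes about $\epsilon^2/2$ nats of this code to each observation. A posterior draw therefore decodes the orthant, which a sampler can find only by search. See Appendix A.6. ∎

## 4 An Example

Let $\widetilde A$ have singular values $1/i$, the decay of the forward operator in the bimodal test of Chen and Biros. Take $m=\lceil1/\sigma\rceil$, $d=2m$ and $\epsilon=\sigma^a$, with $a\in(0,2]$ fixed and $\sigma\to0$. For data of ordinary size, meaning $|\mu|^2=O(\operatorname{tr}W)$, summing over the spectrum gives
$$\mathcal N\asymp\epsilon^{3/2}/\sigma,\qquad \mathcal D\asymp\epsilon^2/\sigma,\qquad k=O(1).$$
Hence $Q(y)=O(1)$ for $a\ge2/3$, while $\log Q(y)\asymp\sigma^{3a/2-1}$ for $a<2/3$. In contrast, $\overline Q=O(1)$ for all $a\ge1/2$.

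A surrogate with $1/2\le a<2/3$ thus handles typical data with a bounded number of solves. A guarantee for a prescribed data set, valid for every admissible operator, requires superpolynomially many.

## 5 Conclusion

The Jacobian of a proximal correction measures a change of volume that every accurate sampler must account for. When the determinant is kept and the proximal objective is minimized over its second argument, one sampler attains the optimal exponent for every data vector. At small noise it also attains the optimal constants, for both prescribed and typical data.

**Limitations.** The theorems assume a linear surrogate and a global bound on the relative error. The upper bounds concern the correction (3), rather than the original one-step Gauss–Newton map. We count a full Jacobian as one query, although it may take $m$ adjoint solves. The constants in Theorem 3.3 are far apart, and we prove Theorem 3.4 sharp only at small noise. No numerical experiments were run.

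## A Proofs of Main Results

### A.1 Preliminaries

We write $\gamma$ for the standard Gaussian density or measure in any dimension. For $\|B\|\le1/2$, the series for the logarithm gives
$$|\log\det(I+B)-\operatorname{tr}B|\le(\tfrac12+\|B\|)\|B\|_F^2.\tag{5}$$

**Lemma A.1.** For IMH and any $M\ge1$, we have $\|\pi^{(n)}-\pi\|_{TV}\le3\pi(w>M)+e^{-n/M}$.

*Proof.* We use the common-randomness coupling (see Wang, 2022). Start chains from $g$ and $\pi$, with the same proposals and uniform variables. Put $\eta=\pi(w>M)$, so that $g(w>M)\le\eta$. With probability at least $1-2\eta$, both initial weights are at most $M$.

The chain of larger weight keeps the larger weight until it first accepts, and at that step both chains accept and merge. Its acceptance probability is at least $\mathbb E_g[w\mathbf 1_{w\le M}]/M=(1-\eta)/M$. Finally, $e^{-(1-\eta)n/M}\le\eta+e^{-n/M}$ by convexity. ∎

**Lemma A.2.** Suppose $\nabla^2V\succeq I$. Let $\Gamma\ge0$ be Lipschitz with $|\Sigma^{1/2}\nabla\Gamma|\le1/2$ almost everywhere. Then, under $\pi_a$, every $F\in C^1$ with $|\Sigma^{1/2}\nabla F|\le\Gamma$ satisfies
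$$\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{\Gamma^2}\le e^{2\mathbb E\Gamma^2}.$$

*Proof.* In the coordinates $\Sigma^{-1/2}x$, the measure $\pi_a$ is 1-strongly log-concave. By the Bakry–Émery criterion it satisfies $\operatorname{Ent}f^2\le2\mathbb E|\nabla f|^2$. This inequality has two known consequences:

- $\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{|\nabla F|^2}$ (Bobkov and Götze, 1999).
- $\mathbb Ee^{sG^2}\le\exp\big(\frac{s}{1-2s}\mathbb EG^2\big)$ for 1-Lipschitz $G$ and $0\le s<1/2$ (Aida et al., 1994).

Combine them as in Bobkov et al. (2017), taking $G=2\Gamma$ and $s=1/4$. ∎

The next lemma is the standard hidden-region argument, also used by Vence-Nogueira (2026).

**Lemma A.3.** Let $E_1,\dots,E_M$ be disjoint, and let $b_0,\dots,b_M$ define operators in $\mathcal B_\epsilon$. For each $j\ge1$, suppose that $b_j=b_0$ near every point outside $E_j$, and that the posterior for $b_j$ gives $E_j$ mass at least $3/4$. Then $Q(y)+1\ge M/2$.

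*Proof.* Fix the sampler's randomness and run it on $b_0$. Its $Q$ queries and its output touch at most $Q+1$ of the sets. If $E_j$ is untouched, the run on $b_j$ is identical and its output misses $E_j$. Hence $\sum_j\mathbb P_{b_j}(\text{output}\in E_j)\le Q+1$. For an accurate sampler, each term is at least $1/2$. ∎

### A.2 Proof of Proposition 3.1

The joint density $p(Sx)\,q(y-\widetilde A(Sx))\det DS(x)$ has conditional density $g(x\mid y)$. By the chain rule for relative entropy,
$$\mathbb E_y\mathrm{KL}(\pi\|g)\le\mathbb E_p\Big[\frac{|A(x)-\widetilde A(Sx)|^2}{2\sigma^2}+V(x+v)-V(x)-\log\det(I+Dv)\Big].$$
Now use $V(x+v)-V(x)\le\langle\nabla V,v\rangle+\kappa|v|^2/2$, the identity $\mathbb E_p\langle\nabla V,v\rangle=\mathbb E_p\operatorname{tr}Dv$, and (5). ∎

### A.3 Proof of Theorem 3.2

Expectations are over $\widetilde x\sim\pi_a$. Write $\Phi(x)=|y-\widetilde Ax|^2/(2\sigma^2)$ and $\Psi=V+\Phi$. Then $\mathbb E\nabla V=-\mathbb E\nabla\Phi=g_y$. Note also that $\epsilon^2\operatorname{tr}W^2\le\mathcal R$.

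Put $a(\widetilde x)=b(x_{k-1})$, so that $x=K(\widetilde x)=\widetilde x-Wa$. Put $\rho=b(x)-a$. By induction, $\|Dx_j\|\le1/(1-\epsilon)$ and $|x_{j+1}-x_j|\le\epsilon^j|Wb(\widetilde x)|$. Therefore
$$\|Da\|\le\frac{\epsilon}{1-\epsilon},\qquad |Wa|\le2|Wb(\widetilde x)|,\qquad|\rho|\le\epsilon^k|Wb(\widetilde x)|.\tag{6}$$
With $z=\widetilde x+\Sigma a$ we have $x+b(x)=z+\rho$. Hence
$$\log w=\text{const}+f_1+f_2+\log\det(I-WDa),$$
where
$$f_1=V(\widetilde x)-V(x)+\Phi(\widetilde x)-\Phi(z),\qquad f_2=\Phi(z)-\Phi(z+\rho).$$

**Step 1: the terms $f_1$ and $f_2$.** Let $\Gamma_1=|Wb|+\epsilon|W\nabla V|+\epsilon|\Sigma\nabla\Phi|$, evaluated at $\widetilde x$. Since $\Sigma H=W$, this function is $C\epsilon$-Lipschitz. Applying the Poincaré inequality $\mathbb E|F|^2\le|\mathbb EF|^2+\mathbb E\|DF\|_F^2$ to its three terms gives $\mathbb E\Gamma_1^2\le C\mathcal R$.

Since $\nabla\Phi(z)=\nabla\Phi(\widetilde x)+Wa$,
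$$\nabla f_1=\nabla V(\widetilde x)-\nabla V(x)-Wa+Da^\top\big(W\nabla V(x)-\Sigma\nabla\Phi(z)\big).$$
So $|\nabla f_1|\le C\Gamma_1$ by (6). Moreover, by the choice of $k$,
$$|f_2|\le|\nabla\Phi(z)||\rho|+\tfrac12\lambda_1|\rho|^2\le C(1+\lambda_1)\epsilon^{k-1}\Gamma_1^2\le C\Gamma_1^2 .$$
For $1\le s\le c'\epsilon^{-1/2}$, with $c'$ small, Lemma A.2 now yields
$$\log\mathbb Ee^{s(f_i-\mathbb Ef_i)}\le Cs^2\mathcal R,\qquad i=1,2.\tag{7}$$

**Step 2: the determinant.** Let $\Pi$ be the spectral projection of $H$ onto eigenvalues above $1/\epsilon$. Put $W_0=(I-\Pi)W$ and $v=W_0(a-\mathbb Ea)$. By (5), pointwise,
$$\log\det(I-WDa)=-\operatorname{tr}(\Pi WDa)-\operatorname{div}v+O(\mathcal R),\qquad|\operatorname{tr}(\Pi WDa)|\le\frac{\epsilon m_*}{1-\epsilon}.$$

For $|s|\le c'\epsilon^{-1/2}$, let $F_s=\Psi(\widetilde x+sv)-\Psi(\widetilde x)$. The map $\widetilde x\mapsto\widetilde x+sv$ is a diffeomorphism, so $\mathbb E[e^{-F_s}\det(I+sDv)]=1$. By Cauchy–Schwarz and (5),
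$$\big(\mathbb Ee^{(s/2)\operatorname{div}v}\big)^2\le\mathbb Ee^{s\operatorname{div}v-F_s}\;\mathbb Ee^{F_s}\le e^{Cs^2\mathcal R}\,\mathbb Ee^{F_s}.\tag{8}$$

To bound the last factor, let $\Gamma_2=|\Sigma^{-1/2}v|+\epsilon|W_0\nabla\Psi|$. On the range of $W_0$ we have $H\preceq\epsilon^{-1}I$. Thus $\|\Sigma^{-1/2}W_0\|$ and $\|W_0\nabla^2\Psi\,\Sigma^{1/2}\|$ are at most $C\epsilon^{-1/2}$, which gives $|\Sigma^{1/2}\nabla\Gamma_2|\le C\sqrt\epsilon$. The Poincaré inequality and the identity $\mathbb E\nabla\Psi\nabla\Psi^\top=\mathbb E\nabla^2\Psi$ give
$$\mathbb E\Gamma_2^2\le C\epsilon^2\operatorname{tr}(\Sigma^{-1}W_0^2)\le C\mathcal R .$$

Taylor's theorem and integration by parts then give $\mathbb EF_s\le s\,\mathbb E\operatorname{div}v+Cs^2\mathcal R$.

Next put $\Delta=\nabla\Psi(\widetilde x+sv)-\nabla\Psi(\widetilde x)$. Then
$$\nabla F_s=\Delta+s\,Da^\top W_0(\nabla\Psi+\Delta),\qquad|\Sigma^{1/2}\Delta|+\sqrt\epsilon\,|\Delta|\le C|s||\Sigma^{-1/2}v| .$$
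Hence $|\Sigma^{1/2}\nabla F_s|\le C|s|\Gamma_2$. Lemma A.2 and (8) give
$$\log\mathbb Ee^{(s/2)(\operatorname{div}v-\mathbb E\operatorname{div}v)}\le Cs^2\mathcal R.\tag{9}$$

**Step 3: conclusion.** Jensen's inequality gives $\mathbb E\log w\le0$, so $\log w\le\log w-\mathbb E\log w$. Apply Hölder's inequality, using (7) with $s=3r$ and (9) with $s=-6r$. This gives
$$\mathbb Ew^r\le\exp\Big(\frac{2r\epsilon m_*}{1-\epsilon}+Cr^2\mathcal R\Big).$$
Since $\pi(w>M)\le M^{1-r}\mathbb Ew^r$, the choice $M^{r-1}=6\,\mathbb Ew^r/\delta$ in Lemma A.1 finishes the proof. ∎

### A.4 Proof of Theorem 3.3

**Upper bound.** Now $\pi_a=N(\mu,\Sigma)$. Couple $\xi\sim p$ with $\mu+\Sigma^{1/2}\xi$ and use $0\preceq I-\Sigma^{1/2}\preceq W$. This gives
$$|\mathbb E_{\pi_a}b|\le\epsilon+\epsilon(|\mu|^2+\operatorname{tr}W^2)^{1/2}.\tag{10}$$
Thus $\epsilon m_*+\mathcal R\le C(\mathcal N+1)$. Apply Theorem 3.2 with $r=2$.

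**Lower bound.** Rotate coordinates so that $x=(t,u)$, with $t\in\mathbb R^m$ and $\widetilde Ax=\sigma\operatorname{diag}(\sqrt{\lambda_i})\,t$. We restrict $H,\Sigma,W,\mu$ to the $t$ coordinates, in which $b$ takes its values. Under $\pi_a$, the vectors $\xi=t-\mu\sim N(0,\Sigma)$ and $u\sim\gamma$ are independent.

Let $N_*=\max\{\mathcal N_0,\epsilon^2|\mu|^2\}$ and $n=\lfloor N_*/400^2\rfloor$. If $n=0$, the claim is trivial for small $c$. Otherwise we use only $n$ of the unobserved coordinates, so we may take $u\in\mathbb R^n$. Put $R=\epsilon\sqrt n/4$.

*Step 1: a perturbation that gains mass.* We find a smooth $\phi(t)$ with $|\phi|\le R$, $\|D\phi\|\le\epsilon/2$ and
$$\log Z\ge\sqrt{nN_*}/15\ge26n,\qquad Z=\mathbb Ee^{\Phi(t)-\Phi(t+\phi(t))}.\tag{11}$$
The exponent in $Z$ equals $\langle\mu-H\xi,\phi\rangle-\frac12\phi^\top H\phi$.

If $N_*=\epsilon^2|\mu|^2$, take $\phi=R\mu/|\mu|$. A Gaussian integral gives
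$$\log Z=\langle\mu,\phi\rangle-\tfrac12\phi^\top W\phi\ge\sqrt{nN_*}/4-\epsilon^2n/32,$$
which implies (11).

If $N_*=\mathcal N_0$, take
$$B=\tfrac\epsilon2\operatorname{diag}(\min\{1,\epsilon\lambda_i\}),\qquad\theta=(1+|B\xi|^2/R^2)^{-1/2},\qquad\phi=-\theta B\xi .$$
Let $X=\xi^\top HB\xi\ge0$. Gaussian second and fourth moments give
$$\mathbb EX=\mathcal N_0/2,\qquad\mathbb E|B\xi|^2\le\epsilon^2\mathcal N_0/4,\qquad\mathbb E[X|B\xi|^2]\le3\,\mathbb EX\,\mathbb E|B\xi|^2 .$$
By symmetry $\mathbb E\phi=0$, and pointwise $\phi^\top H\phi\le\theta X$. Apply Jensen's inequality twice, the second time under the law weighted by $X$:
$$\log Z\ge\tfrac12\mathbb E[\theta X]\ge\frac{\mathcal N_0/4}{\sqrt{1+12\mathcal N_0/n}}\ge\frac{\sqrt{n\mathcal N_0}}{15}.$$

*Step 2: hiding it.* By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of the cube. Greedy selection therefore gives $M\ge e^{n/8}$ points $u_j\in\{\pm6\}^n$ at mutual Euclidean distance at least $6\sqrt n$. The sets $E_j=\{|u-u_j|<3\sqrt n\}$ are disjoint.

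Choose smooth $\alpha_j(u)\in[0,1]$, compactly supported in $E_j$, with $|\nabla\alpha_j|\le2/\sqrt n$ and $\alpha_j=1$ on the core $\{|u-u_j|\le2\sqrt n\}$. Set $b_j=\alpha_j(u)\phi(t)$ and $b_0=0$. Then $\|Db_j\|\le\epsilon$, and $|\mathbb E_pb_j|\le R\gamma(E_j)\le Re^{-9n/2}\le\epsilon$.

The core is a translate of a centered ball of Gaussian measure at least $3/4$. Its measure is therefore at least $\frac34e^{-|u_j|^2/2}=\frac34e^{-18n}$. By (11), the unnormalized posterior $e^{\Phi(t)-\Phi(t+b_j)}\pi_a$ gives the core mass at least $\frac34e^{8n}$. It gives the complement of $E_j$ mass at most $1$. Lemma A.3 yields $Q(y)+1\ge\frac12e^{n/8}$, and $N_*\ge\mathcal N/2$. ∎

### A.5 Proof of Theorem 3.4

The constant $1/2$ comes from the following lemma. Its proof uses Gaussian integration by parts in the manner of the Malliavin–Stein method (Nourdin and Peccati, 2012).

**Lemma A.4.** Let $(T,U)$ be standard Gaussian with $T\in\mathbb R^m$. Let $v(T,U)\in\mathbb R^m$ be $C^1$, with $\|Dv\|\le\epsilon\le1/10$ and $\|Dv\|_F^2\le\mathcal D$. There is a probability density $\nu$ on $\mathbb R^m$ such that
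$$L=\log\frac{\gamma(T)}{\det(I+D_Tv)\,\nu(T+v)}\qquad\text{satisfies}\qquad\mathbb E(L-\mathcal D/2)_+\le C(\sqrt\epsilon\,\mathcal D+\sqrt{\mathcal D}).$$

*Proof.* Translating $\nu$, we may assume $\mathbb Ev=0$. Call a map *admissible* if it is centered and satisfies the two derivative bounds. By the Poincaré inequality, admissible maps have $\mathbb E|f|^2\le\mathcal D$. Write $O_1(s)$ for a random variable of $L^1$ norm at most $Cs$.

For a Gaussian variable $z$, let $\nabla^*h=\langle z,h\rangle-\operatorname{div}h$. Two integrations by parts give
$$\mathbb E(\nabla^*h)^2\le\mathbb E|h|^2+\mathbb E\|Dh\|_F^2.\tag{12}$$
The operator $\mathsf N=\nabla^*\nabla$ multiplies the degree-$j$ Hermite component $f_{[j]}$ by $j$.

*Step 1: smoothing.* Let $f$ be admissible, and let $\psi$ be either of
$$\mathsf N^{-1}f=\int_0^\infty e^{-s\mathsf N}f\,ds,\qquad(1+\epsilon\mathsf N)^{-1}f=\int_0^\infty\epsilon^{-1}e^{-s/\epsilon}e^{-s\mathsf N}f\,ds .$$
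With $\xi$ standard Gaussian, Mehler's formula gives
$$De^{-s\mathsf N}f(z)=e^{-s}e^{-s\mathsf N}Df(z)=\frac{e^{-s}}{\sqrt{1-e^{-2s}}}\,\mathbb E\big[f(e^{-s}z+\sqrt{1-e^{-2s}}\,\xi)\,\xi^\top\big].$$
The first identity shows that $\psi$ is admissible. We also claim that, for every fixed vector $a$,
$$\|D\psi(z)-D\psi(z')\|_F\le C\sqrt\epsilon\,|z-z'|,\qquad\|\nabla^2\langle a,\psi\rangle\|_F\le C\sqrt\epsilon\,|a|.\tag{13}$$
To see this, apply Bessel's inequality $\|\mathbb E[Y\xi^\top]\|_F^2\le\mathbb E|Y|^2$ to differences of $f$ and to $\nabla\langle a,f\rangle$. Both bounds follow for $e^{-s\mathsf N}f$, with constant $\epsilon e^{-2s}/\sqrt{1-e^{-2s}}$. Integrating over $s$ gives (13).

For any admissible $F$,
$$\langle DF,D\psi\rangle=\langle F,\mathsf N\psi\rangle-\nabla^*(D\psi^\top F).$$
The map $\mathsf N\psi$ equals $f$ or $(f-\psi)/\epsilon$. In both cases it is 2-Lipschitz and $\mathbb E|\epsilon\mathsf N\psi|^2\le\mathcal D$. So the first term has variance at most $C\mathcal D$, by the Poincaré inequality. The second has second moment at most $C\mathcal D$, by (12) and (13). Hence
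$$\langle DF,D\psi\rangle=\mathbb E\langle DF,D\psi\rangle+O_1(\sqrt{\mathcal D}).\tag{14}$$

*Step 2: two comparisons.* Put $\bar v=\mathbb E[v\mid T]$, $v'=v-\bar v$ and $g=(1+\epsilon\mathsf N)^{-1}\bar v$. The map $g$ depends only on $T$.

First fix $T$, work in the variable $U$, and take $\psi=\mathsf N_U^{-1}v'$. Pointwise,
$$\|D_Uv\|_F^2\ge2\langle D_Uv',D_U\psi\rangle-\|D_U\psi\|_F^2 .$$
The right side has conditional mean $\sum_{j\ge1}(2-1/j)\mathbb E_U|v'_{[j]}|^2\ge\mathbb E_U|v'|^2$. Apply (14) with $F=v'$ and $F=\psi$, and apply the Poincaré inequality to $|v'|^2$. This gives
$$|v'|^2\le\|D_Uv\|_F^2+O_1(\sqrt{\mathcal D}).\tag{15}$$

Next work in all the variables. We have
$$\|D_Tv\|_F^2-\|D_Tv-D_Tg\|_F^2=2\langle Dv,Dg\rangle-\|Dg\|_F^2 .$$
With $a_j=(1+\epsilon j)^{-1}$, the right side has mean $\sum_jj(2a_j-a_j^2)\mathbb E|\bar v_{[j]}|^2\ge0$. By (14),
$$\|D_Tv-D_Tg\|_F^2\le\|D_Tv\|_F^2+O_1(\sqrt{\mathcal D}).\tag{16}$$

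*Step 3: the density.* Let $\nu(Y)=\gamma(Y-g(Y))\det(I-Dg(Y))$. This is a probability density because $g$ is a contraction. Put $h=v-g(T+v)$. Then
$$I+D_Th=(I-Dg(T+v))(I+D_Tv),\qquad\|D_Th\|\le3\epsilon .$$
By (5),
$$L=\langle T,h\rangle+\tfrac12|h|^2-\log\det(I+D_Th)\le\nabla_T^*h+\tfrac12|h|^2+(\tfrac12+3\epsilon)\|D_Th\|_F^2 .$$
The Lipschitz bound on $g$ and (13) give
$$|h-v'|\le|\bar v-g(T)|+\epsilon|v|,\qquad\|D_Th-(D_Tv-Dg(T))\|_F\le C\sqrt\epsilon\,|v|+\epsilon\sqrt{\mathcal D}.$$
Since $(1-a_j)^2\le\epsilon j$, we have $\mathbb E|\bar v-g|^2\le\epsilon\mathcal D$. Both differences thus have second moment at most $C\epsilon\mathcal D$. Also $\nabla_T^*h=O_1(\sqrt{\mathcal D})$, by (12). Combining these facts with (15) and (16),
$$L\le\tfrac12\big(\|D_Uv\|_F^2+\|D_Tv\|_F^2\big)+O_1(\sqrt\epsilon\,\mathcal D+\sqrt{\mathcal D}).$$
The first term is at most $\mathcal D/2$. ∎

*Proof of Theorem 3.4.* We first remove the truncation in (3). With $a$ as in Appendix A.3, let $\hat b=a\circ K^{-1}$. Then
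$$K^{-1}(x)=x+W\hat b(x),\qquad\|D\hat b\|\le\epsilon/(1-2\epsilon).$$
Let $P$ and $\hat P$ be the joint laws of $(x,y)$ for the errors $b$ and $\hat b$. By (6), $|Wb(\widetilde x)|\le|Wb(x)|+2\epsilon|Wb(\widetilde x)|$, so $|b(x)-\hat b(x)|\le2\epsilon^k|Wb(x)|$. Hence
$$\|P-\hat P\|_{TV}\le\tfrac12\mathbb E_p|H^{1/2}(b-\hat b)|\le\epsilon^{k+1}\sqrt{\lambda_1(1+m)}\le\epsilon^2 .$$

Now work under $\hat P$. Put $G=\widetilde A\widetilde A^\top+\sigma^2I$ and $O=G^{-1/2}[\widetilde A,\ \sigma I]$, which has orthonormal rows. Split the standard Gaussian vector $z=(x,e/\sigma)$ into $T=Oz$ and its component $U$ in $\ker O$. Then
$$G^{-1/2}y=T+v,\qquad v=G^{-1/2}\widetilde A\,\hat b(x).$$
Since $W=\widetilde A^\top G^{-1}\widetilde A$, the point $\widetilde x=K^{-1}(x)$ satisfies
$$\big(\widetilde x,\ (y-\widetilde A\widetilde x)/\sigma\big)=z+O^\top v,\qquad\det(I+WD\hat b)=\det(I+D_Tv).$$
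The vector $z+O^\top v$ has coordinates $(T+v,U)$, and the surrogate model gives $y$ the density $\gamma(T+v)(\det G)^{-1/2}$. Therefore $\pi_a(\widetilde x\mid y)=\sigma^{-m}(\det G)^{1/2}\gamma(U)$. Also $\hat P(x,y)=\sigma^{-m}\gamma(T)\gamma(U)$.

Apply Lemma A.4 with parameters $\epsilon/(1-2\epsilon)$ and $\mathcal D/(1-2\epsilon)^2$. The identities above give
$$\hat P(x,y)=e^L\,\pi_K(x\mid y)\,\nu_G(y),\qquad\nu_G(y)=(\det G)^{-1/2}\nu(G^{-1/2}y).$$
Let $\log M=(\frac12+C\sqrt\epsilon)\mathcal D+C\sqrt{\mathcal D}$. By Markov's inequality, $\hat P(e^L>M)\le0.01$ for large $C$. For every $y$ we also have $\pi_K(w>100M)\le1/(100M)$. Consequently
$$P(w>100M)\le\epsilon^2+0.01+0.01 .$$
Average Lemma A.1 over $y$, with threshold $100M$ and $n\ge300M$. ∎

### A.6 Proof of Theorem 3.5

**Upper bounds.** Eventually $m_*=m$. Since $|\mu|\le|\widetilde A^+y|$, (10) gives $\mathcal R=O(\epsilon^2m)$. Theorem 3.2 with $r=c\epsilon^{-1/2}$ proves the upper bound in (a). Theorem 3.4 proves the upper bound in (b).

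**Common construction.** Use the coordinates $(t,u)$ of Appendix A.4, with $u\in\mathbb R^n$ and $n\le m$ chosen below. Fix $\eta\in(0,1)$ and put $\epsilon_1=(1-\eta)\epsilon$. Let $E_1,\dots,E_{2^n}$ be the open orthants in $u$.

Fix a smooth $\alpha_0$ with values in $[0,1]$ that vanishes on $[0,\frac12]$ and equals $1$ on $[1,\infty)$. Set $\alpha(u)=\prod_l\alpha_0(100n|u_l|)$. Then $\alpha$ vanishes near the orthant boundaries, and
$$|\nabla\alpha|\le Cm^{3/2},\qquad\gamma(\alpha=1)\ge0.99 .$$

**Lower bound in (a).** Take $n=\lfloor2(1-\eta)\epsilon_1m/\log2\rfloor$ and $t_0=\widetilde A^+y$. Let $\chi:\mathbb R^m\to\mathbb R^m$ be smooth and 1-Lipschitz, with $|\chi|\le2m^{-2}$ and $\chi(z)=z$ for $|z|\le m^{-2}$. Define
$$b_0=\epsilon_1\chi(t-t_0),\qquad b_j=s_j(u)\,b_0,\qquad s_j=1-2\alpha\mathbf 1_{E_j}.$$
Then $|b_j|\le\epsilon$ and, eventually, $\|Db_j\|\le\epsilon_1+C\epsilon m^{-1/2}\le\epsilon$.

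For fixed $u$, substitute $t+b_j(t,u)=t_0+H^{-1/2}\xi$. The posterior density of $u$ relative to $\gamma$ is then proportional to
$$I_j(u)=\mathbb E_{\xi\sim\gamma}\,\frac{\gamma(t)}{\gamma(t_0)\det(I+D_tb_j)}.$$
Here $|t-t_0|\le2m^{-4}|\xi|$. When $|\xi|\le m^2/2$, the determinant equals $(1+s_j\epsilon_1)^m$ and $\gamma(t)/\gamma(t_0)=1+o(1)$. The complementary event has probability $e^{-\Omega(m^4)}$, and the integrand is always at most $e^{O(m)}$. So, uniformly in $u$ and $j$,
$$I_j(u)=(1+o(1))\,(1+s_j(u)\epsilon_1)^{-m}.$$
The posterior odds of $E_j$ are therefore at least
$$0.9\cdot2^{-n}\Big(\frac{1+\epsilon_1}{1-\epsilon_1}\Big)^m\ge0.9\,e^{2\eta\epsilon_1m}\to\infty .$$
Lemma A.3 gives $Q(y)+1\ge2^{n-1}$. Letting $\eta\downarrow0$ proves (a).

**Proof of (c).** Take any of these $b_j$ with $j\ge1$ and $\eta=1/2$, so that $\pi(E_j)\to1$. Without the determinant, the stationary law is $K_\#(w^\circ\pi_a)$, where $w^\circ\propto e^{f_1+f_2}$ has mean one under $\pi_a$. By (7), $\mathbb E(w^\circ)^2\le e^{O(\epsilon^2m)}$.

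The map $K$ does not change $u$. By Cauchy–Schwarz, the stationary mass of $E_j$ is at most $(2^{-n}e^{O(\epsilon^2m)})^{1/2}$. This tends to zero because $n\asymp\epsilon m$.

With probability $1-o(1)$, a draw from $\pi_a$ lies outside $E_j$ and has $|t-t_0|\le m^{-2}/2$. All iterates in (3) then stay in the region where $b_j=\epsilon_1(t-t_0)$. So $\det DK$ takes a single value on this event.

**Lower bound in (b).** We use Shannon's random coding argument, which Liu (2026) applies to sampling lower bounds in a different oracle model. Take
$$n=\lfloor(1-\eta)^3\epsilon_1^2m/(2\log2)\rfloor,\qquad\ell=m^{-3}.$$
Give each orthant an independent uniform codeword $\theta_j\in\{\pm1\}^m$, and let $J$ be the orthant containing $u$.

Let $\omega_0(z)=\operatorname{dist}(z,2\mathbb Z)$, and let $\omega$ be a mollification with $|\omega-\omega_0|\le\epsilon$. It is smooth, 2-periodic and 1-Lipschitz, with values in $[0,1]$. Define the components of the error by
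$$b^{(i)}(t,u)=\epsilon_1\,\alpha(u)\,\theta_{J,i}\,\ell\,\omega(t_i/\ell).$$
For every codebook, $|b|\le\epsilon$ and, eventually, $\|Db\|\le\epsilon_1+C\epsilon/m\le\epsilon$. Draw the codebook, and then draw $(x,y)$ from (1).

*The data determine $J$.* Let $z_i=-1$ if the phase $y_i/(\sigma\sqrt{\lambda_i}\,\ell)\bmod2$ lies in $[0,1)$, and let $z_i=1$ otherwise. Condition on the codebook and on any $u$ with $\alpha(u)=1$. The $z_i$ are then independent.

Suppose $\zeta$ is uniform on $[0,2)$. Then $\zeta+\epsilon_1\omega_0(\zeta)$ lies in $[0,1)$ with probability $1/(2+2\epsilon_1)$. Likewise, $\zeta-\epsilon_1\omega_0(\zeta)$ lies in $[1,2)$ with that probability. Both variables have bounded densities. The actual phase differs from this model in three ways:

- The variable $t_i/\ell\bmod2$ is within $O(\ell)$ of uniform in total variation.
- Mollification moves the phase by at most $\epsilon^2$.
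- The noise adds a Gaussian of standard deviation at most $1/m$.

Since $1/m=o(\epsilon^2)$, it follows that $\mathbb E[\theta_{J,i}z_i]=\epsilon_1+O(\epsilon^2)$.

Decode by choosing an index $j$ with $\langle\theta_j,z\rangle\ge(1-\eta)\epsilon_1m$. When $\alpha(u)=1$, the index $J$ qualifies with probability $1-o(1)$, by Chebyshev's inequality. The other codewords are independent of $z$. By Hoeffding's inequality, the probability that any of them qualifies is at most
$$2^n\exp\big(-(1-\eta)^2\epsilon_1^2m/2\big)\to0 .$$
The decoding error is thus at most $0.01+o(1)$.

An exact posterior draw has the same joint law with the data and the codebook as $x$ has. Its orthant therefore also differs from the decoded one with probability at most $0.01+o(1)$. Hence a sampler with average error at most $1/4$ outputs a point of $E_J$ with probability at least $0.73-o(1)$.

*A sampler must search for $J$.* Form a second codebook by replacing $\theta_J$ with an independent copy. The data depend only on $t$, $e$, $\theta_J$ and the absolute values of the coordinates of $u$. So the pair consisting of $y$ and the second codebook is independent of the uniform index $J$.

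Run the sampler on $y$ with the operator of the second codebook. Its queries and output touch $E_J$ with probability at most $(\overline Q+1)2^{-n}$. When they do not, the run with the true codebook is identical, and its output misses $E_J$. Therefore $\overline Q+1\ge2^{n-1}$ eventually. Letting $\eta\downarrow0$ proves (b). ∎
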